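\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\setenumerate{label=(\alph*),topsep=0.2em,itemsep=0em}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\XX}{\mathbb X}
\newcommand{\YY}{\mathbb Y}
\newcommand{\DD}{\mathbb D}
\newcommand{\MM}{\mathbb M}
\newcommand{\Fo}{\mathbf F}
\newcommand{\Go}{\mathbf G}
\newcommand{\Ho}{\mathbf H}
\newcommand{\No}{\mathbf N}
\newcommand{\Po}{\mathbf P}
\newcommand{\Qo}{\mathbf Q}
\newcommand{\Ro}{\mathbf R}
\newcommand{\To}{\mathbf T}
\newcommand{\Uo}{\mathbf U}
\newcommand{\nn}{\bm\Phi}
\newcommand{\CC}{\mathcal C_a}
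\newcommand{\CP}{\mathrm{CP}_N}
\newcommand{\Om}{\overline\Omega}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\id}{Id}

\title{Universal data-consistent networks and the global structure of electrical impedance tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-consistent networks improve a solution of an inverse problem without changing its data. For nonlinear problems they rely on a stable projection onto the solution sets, whose existence has so far been assumed. We consider smooth forward operators with finitely many measurements, on the set where the derivative is onto. We show that such a projection exists, and that data-consistent networks are universal approximators, exactly when the solution sets are contractible. Our main result is that electrical impedance tomography with the complete electrode model has this property in three and more dimensions. We also determine the range of this forward operator: it is an affine section of the interior of the cone of completely positive matrices. The range is therefore convex and independent of the shape of the body, and testing data for consistency is NP-hard. As consequences we obtain a global smooth right inverse and regularizing networks with a linear convergence rate.
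\end{abstract}

\section{Introduction}
Let $\XX$ be a separable real Hilbert space of infinite dimension, $\YY$ a Euclidean space, and $\Fo\colon\XX\to\YY$ a $C^\infty$ mapping. We are concerned with the inverse problem
\begin{equation}\label{eq:ip}
\text{find } x\in\XX \text{ with } \Fo(x)=y,
\end{equation}
where possibly only data $y^\delta$ with $\|y^\delta-y\|\le\delta$ are available. Only finitely many numbers are measured, so prior information has to select one of many solutions. A two-step method computes some solution $\Go_0(y)$ and passes it to a trained network $\nn$. The network is data-consistent if $\Fo\nn=\Fo$, so that it changes only what the measurements leave open.

Whether this can work depends on the global geometry of $\Fo$. One needs to know for which $y$ the problem is solvable, whether a solution can be chosen continuously in $y$, and whether a stable network can move from the initial solutions to the desired ones. We answer these questions for electrical impedance tomography (EIT).

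\subsection*{Background}
For linear $\Fo$, the null-space networks $\id+\Po_{\ker\Fo}\Uo$ of Schwab, Antholzer and Haltmeier \cite{SAH} are data-consistent for every network $\Uo$. Later work \cite{FGH,HH} develops this linear theory. Boink, Haltmeier, Holman and Schwab \cite{BHHS} treated nonlinear problems. They proved convergence and rates for Lipschitz data-consistent networks, which they build from an assumed generalized projection onto $\Fo^{-1}(\Fo(z))$. This assumption is a real restriction, as the saturation $\Fo(x)=\min\{x,M\}$ considered there already shows. An unsaturated signal is the only solution for its data, and such signals are dense in $\{x\le M\}$. So every continuous data-consistent map is the identity on that set.

The standard model for EIT measurements is the complete electrode model \cite{SCI}. For conductivities in finite dimensional classes, finitely many measurements give uniqueness, Lipschitz stability and globally convergent solvers; see for example \cite{APSS,Har19,Har26}. Without such a restriction, Chesnel, Hyv\"onen and Staboulis \cite{CHS} constructed small perturbations of a constant conductivity that point electrodes cannot detect. This is local information on a solution set. The response matrices of circular planar resistor networks are characterized in \cite{CIM}, and realizability by spatial networks is studied in \cite{MS}. Camar-Eddine and Seppecher \cite{CS} showed that three-dimensional high-contrast media approximate general, also nonlocal, Dirichlet forms. We know of no earlier description of the range of the complete electrode model, or of the global topology of its solution sets.

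\subsection*{Data-consistent networks for impedance tomography}
Let $x$ be the logarithm of an isotropic or anisotropic conductivity in a body $\Omega\subset\R^d$, $d\ge3$. The body carries $N$ electrodes with total contact admittances $a=(a_1,\dots,a_N)$. The measurement $\Fo(x)$ is the voltage-to-current matrix, an element of the space $\YY$ of symmetric $N\times N$ matrices with zero row sums. Let $\CP$ be the cone of completely positive matrices, that is, of finite sums of matrices $pp^T$ with $p\in[0,\infty)^N$. Our main result, Theorem~\ref{thm:main}, has two parts. The first is
\begin{equation}\label{eq:range}
\Fo(\XX)=\CC:=\{y\in\YY\mid \diag a-y\in\operatorname{int}\CP\}.
\end{equation}
The second concerns the set $\DD$ on which $\Fo'(x)$ is onto:
\begin{equation}\label{eq:contr}
\{x\in\DD\mid \Fo(x)=y\}\ \text{ is contractible for every } y\in\CC .
\end{equation}
The set $\DD$ is always open and dense. It is all of $\XX$ for anisotropic conductivities, and also for isotropic ones if the electrodes are flat. No smallness is assumed.

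We prove for general $\Fo$ that contractibility is necessary and sufficient for data-consistent networks to be universal. It also yields a smooth generalized projection. Hence the program of \cite{BHHS} can be carried out for EIT.

The main step is to make the nonlinear operator almost affine along suitable paths. Given $y\in\CC$, we construct deformations $\To_\theta$ of the conductivity with $\Fo(\To_\theta x)\approx(1-\theta)\Fo(x)+\theta y$. They gradually hand over the electrode surfaces to a circuit of thin insulated wires. The error is then removed exactly along the whole path. The use of thin conductors to create nonlocal couplings comes from homogenization \cite{CS}. The step from contractible sets to a projection uses Michael's selection theorem \cite{Mic}; see \cite{Mei} for related results on finite dimensional submersions. Our architecture combines null-space networks with the known idea of projecting a neural vector field onto a constraint manifold \cite{White}.

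\subsection*{Outline}
Section 2 characterizes universality, and Section 3 derives convergence rates. Section 4 introduces the electrode model and proves one inclusion in \eqref{eq:range}. Section 5 contains the construction of $\To_\theta$, the main theorem and its consequences. Flat electrodes are treated in the appendix.

\section{Universality of data-consistent networks}
In this section and the next, $\Fo$ is any smooth mapping as in \eqref{eq:ip}. We put
\[
\omega(x)=\det\big(\Fo'(x)\Fo'(x)^*\big),\qquad \DD=\{\omega>0\},\qquad S_y=\{x\in\DD\mid\Fo(x)=y\},
\]
and assume $\DD\ne\emptyset$. Near each point of $\DD$, the mapping $\Fo$ is a linear projection in suitable coordinates. So $\Fo|_\DD$ is open, and the solution sets $S_y$, $y\in\Fo(\DD)$, are infinite dimensional manifolds.

\subsection{Null-space flows}
\begin{definition}[Data-consistent network, universality]
A data-consistent network is a Lipschitz mapping $\nn\colon\XX\to\XX$ with $\Fo\nn=\Fo$. A class of such networks is universal if, for every compact $K\subset\DD$, every continuous $\bm\Psi\colon K\to\DD$ with $\Fo\bm\Psi=\Fo|_K$ is a uniform limit on $K$ of networks from the class.
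\end{definition}

We require consistency on all of $\XX$, which is more than in \cite{BHHS}. A data-consistent network maps each $S_y$ into itself. Indeed, let $z\in S_y$ and let $\Go$ be a smooth local right inverse with $\Go(y)=z$. If $c$ is orthogonal to the range of $\Fo'(\nn z)$, then
$t\|c\|^2=\langle c,\Fo\nn\Go(y+tc)-\Fo\nn\Go(y)\rangle=o(t)$, so $c=0$.

We often use that a locally Lipschitz mapping is Lipschitz on some neighborhood of any compact set. For compact $K$ we write $\chi_r(z)=\max\{0,1-\dist(z,K)/r\}$.

\begin{lemma}[Localization]\label{lem:loc}
Let $O\supset K$ be open and let $\Ho\colon[0,1]\times O\to\XX$ be locally Lipschitz with $\Ho(0,z)=z$. For small $r$, the mapping equal to $\Ho(\chi_r(z),z)$ on $O$ and to $z$ elsewhere is Lipschitz on $\XX$.
\end{lemma}
\begin{proof}
For small $r$ it is Lipschitz on $\{\dist(\cdot,K)<2r\}$, and it is the identity on $\{\dist(\cdot,K)>r\}$. These two open sets cover the convex set $\XX$.
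\end{proof}

With $J=\Fo'(x)$ and $\operatorname{adj}$ the adjugate, set
\[
\Qo(x)=\frac{\omega(x)}{1+\omega(x)}\,\Po_{\ker J}=\frac{\omega(x)\id-J^*\operatorname{adj}(JJ^*)J}{1+\omega(x)} .
\]
The second expression shows that $\Qo$ is smooth on all of $\XX$.

\begin{definition}[Null-space flow]
Let $\Uo(t,z)=\sum_{i=1}^n v_i\max\{0,\langle w_i,z\rangle+c_it+b_i\}$ be a network with weights $v_i,w_i\in\XX$ and $b_i,c_i\in\R$. Let $K$ be compact and $r$ small. The associated null-space flow is $\nn(z)=x(1)$, where
\begin{equation}\label{eq:flow}
\dot x(t)=\chi_r(z)\,\Qo(x(t))\,\Uo(t,z),\qquad x(0)=z .
\end{equation}
\end{definition}

Since $\|\Qo\|\le1$, the solution exists on $[0,1]$. It depends in a locally Lipschitz way on $z$ and on the scalar factor. We take $r$ so small that Lemma~\ref{lem:loc} applies. Since $\Fo'(x)\Qo(x)=0$, the result is a data-consistent network for every choice of weights. For linear $\Fo$ it is a null-space network.

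\subsection{Characterization of universality}
Let $\XX_1=\XX\times\R$ and $\iota(x)=(x,1/\omega(x))$. This embeds $\DD$ as a closed subset of $\XX_1$.

\begin{theorem}[Universality]\label{thm:univ}
The following are equivalent.
\begin{enumerate}
\item For all $y\in\Fo(\DD)$ and $k\ge0$, every continuous map $\mathbb S^k\to S_y$ is homotopic in $S_y$ to a constant.
\item There is a smooth $\Po\colon\Fo(\DD)\times\XX_1\to\DD$ such that
\[
\Fo\Po(y,u)=y\ \text{ for all } (y,u),\qquad \Po(\Fo x,\iota x)=x\ \text{ for all } x\in\DD .
\]
\item The null-space flows are universal.
\item The class of all data-consistent networks is universal.
\end{enumerate}
\end{theorem}

By (b), each $S_y$ is homeomorphic to a retract of $\XX_1$. So (a) is equivalent to the contractibility of all $S_y$. The mapping $u\mapsto\Po(\Fo z,\iota u)$ is a generalized projection onto the solution set through $z$, and it is jointly smooth in $z,u\in\DD$.

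\begin{proof}
Let $\Fo'(x)^+$ be the Moore--Penrose inverse. For $(y,x)\in\Fo(\DD)\times\DD$ solve $\dot z=\Fo'(z)^+(y-\Fo x)$ with $z(0)=x$. The set $O$ of pairs for which the solution exists in $\DD$ up to time $1$ is open and contains all pairs $(\Fo x,x)$. On $O$, the mapping $\No(y,x)=z(1)$ is smooth and satisfies $\Fo\No(y,x)=y$ and $\No(\Fo x,x)=x$.

(a)$\Rightarrow$(b). We use the following form of \cite[Theorem 1.2]{Mic}. Consider a lower semicontinuous map from a metric space of dimension at most $n+1$ to the nonempty closed subsets of a complete metric space. If its values are $n$-connected and equi-locally $n$-connected, then every continuous selection on a closed subset extends to the whole space. The map $y\mapsto S_y$ meets these conditions for every $n$. Indeed, $\DD$ is complete in the metric induced by $\iota$, the mapping $\Fo|_\DD$ is open, and in local coordinates the $S_y$ are parallel affine subspaces.

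Let $M=\Fo(\DD)\times\XX_1$, and regard $O$ as a subset of $M$ by ignoring the last coordinate. The set $\Gamma=\{(\Fo x,\iota x)\mid x\in\DD\}$ is closed in $M$. Choose open sets with $\Gamma\subset O_2\subset\overline O_2\subset O_1\subset\overline O_1\subset O$, closures being taken in $M$. Choose increasing finite dimensional subspaces $X_n\subset\XX_1$ with dense union. By Michael's theorem and induction on $n$, we extend $\No|_{\overline O_1}$ to a map $p$ on $\overline O_1\cup\bigcup_n(\Fo(\DD)\times X_n)$. It satisfies $p(y,u)\in S_y$ and is continuous on each $\Fo(\DD)\times X_n$.

For $w=(y,u)\in M$ put $e(w)=\min\{1,\dist(w,M\setminus O_1)\}+\dist(w,O_2)>0$. A locally finite partition of unity gives a continuous $\kappa_0\colon M\to\XX_1$ with $\|\kappa_0(w)-u\|<e(w)$ that locally takes values in a single $X_n$. Let $\beta\colon M\to[0,1]$ be continuous, equal to $1$ near $\Gamma$ and to $0$ outside $O_2$. Put $\kappa(w)=\beta(w)u+(1-\beta(w))\kappa_0(w)$. Near a point of $\overline O_2$ we have $(y,\kappa(w))\in O_1$, and near any other point $\kappa=\kappa_0$. Hence $\Po_0(w)=p(y,\kappa(w))$ is continuous. It takes values in $S_y$ and equals $\No$ near $\Gamma$.

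By a smooth partition of unity there is a smooth $\Po_1$ that equals $\Po_0$ on $\Gamma$ and is so close to $\Po_0$ that $\No(y,\Po_1(w))$ is always defined. This last expression is the required $\Po(w)$.

(b)$\Rightarrow$(c). Given $K$ and $\bm\Psi$, put $h(t,z)=\Po(\Fo z,(1-t)\iota z+t\,\iota\bm\Psi z)$. This path joins $z$ to $\bm\Psi z$, and $\partial_th\in\ker\Fo'(h)$. So it solves \eqref{eq:flow} for $z\in K$ with $\Uo$ replaced by the continuous function $\Uo_*=(1+1/\omega(h))\,\partial_th$.

The networks $\Uo$ are dense in $C([0,1]\times K;\XX)$. To see this, reduce to scalar values by a finite rank projection. By the Stone--Weierstrass theorem the exponentials of affine functionals span a dense subspace, and each of them is a uniform limit of piecewise linear ridge functions. Finally, $\Qo$ is Lipschitz near the compact set $h([0,1]\times K)$. Gronwall's inequality now shows that $\nn\to\bm\Psi$ uniformly on $K$ as $\Uo\to\Uo_*$.

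(c)$\Rightarrow$(d) is immediate.

(d)$\Rightarrow$(a). Let $g\colon\mathbb S^k\to S_y$ be continuous, and let $j$ embed the closed $(k+1)$-ball in $S_y$. Approximate $g\circ j^{-1}$ on $j(\mathbb S^k)$ by a data-consistent network $\nn$. The map $\nn j|_{\mathbb S^k}$ extends over the ball with values in $S_y$. If the approximation is close enough, $\No(y,(1-t)g+t\nn j)$ is a homotopy in $S_y$ from $g$ to this map.
\end{proof}

\begin{example}
For orthonormal $e_1,e_2$, the intensity measurement $\Fo(x)=\langle x,e_1\rangle^2+\langle x,e_2\rangle^2$ has solution sets that are homotopy equivalent to a circle. No data-consistent architecture is universal for it.
\end{example}

\section{Convergence rates}
Assume that the conditions of Theorem~\ref{thm:univ} hold and that $\Fo(\DD)$ is bounded and convex. Fix $y_0\in\Fo(\DD)$. Let $\pi_\alpha$ be the metric projection onto the compact convex set $(\overline{\Fo(\DD)}+\alpha y_0)/(1+\alpha)\subset\Fo(\DD)$, and put
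\[
\Go_0=\Po(\cdot,0),\qquad \Go_\alpha=\Go_0\pi_\alpha .
\]
Then $\Go_0$ is a smooth right inverse on all of $\Fo(\DD)$. As in \cite{BHHS}, a family of algorithms converges at rate $\delta$ over $\MM$ if its worst error for $x\in\MM$ and $\|y^\delta-\Fo x\|\le\delta$ is $\mathcal O(\delta)$.

\begin{theorem}[Regularizing networks]\label{thm:rate}
\leavevmode
\begin{enumerate}
\item For every data-consistent network $\nn$, the mappings $\Ro_\alpha=\nn\Go_\alpha$ are Lipschitz on $\YY$. If $y\in\Fo(\DD)$ and $\|y^\delta-y\|\le\delta$, then
\[
\|\Fo\Ro_\alpha(y^\delta)-y\|\le\delta+\alpha\diam\Fo(\DD),
\]
and $\Ro_\alpha(y^\delta)\to\nn\Go_0(y)$ as $\alpha,\delta\to0$.
\item Let $\MM\subset\DD$ be compact. If any family of algorithms converges at rate $\delta$ over $\MM$, then so does $(\Ro_\delta)_{\delta>0}$ for a suitable $\nn$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\Fo\Ro_\alpha=\pi_\alpha$ and $\|\pi_\alpha y^\delta-y\|\le\delta+\alpha\diam\Fo(\DD)$. Since $\Go_0$ is locally Lipschitz, (a) follows.

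For (b), let an algorithm have error at most $C\delta$ for small $\delta$. Two points of $\MM$ whose data differ by at most $\delta$ are then at distance at most $2C\delta$. So $(\Fo|_\MM)^{-1}$ exists and is Lipschitz. By Kirszbraun's theorem, $\iota\circ(\Fo|_\MM)^{-1}$ has a Lipschitz extension $\mathbf L\colon\YY\to\XX_1$. Apply Lemma~\ref{lem:loc} with $O=\DD$, $K=\Go_0\Fo(\MM)$ and
$\Ho(t,z)=\Po(\Fo z,(1-t)\iota z+t\,\mathbf L\Fo z)$.
This gives a data-consistent network with $\nn\Go_0\Fo(x)=x$ on $\MM$. The rate follows because $\nn\Go_0$ is Lipschitz near $\Fo(\MM)$.
\end{proof}

\section{Considered inverse problem}
\subsection{The complete electrode model}
Let $\Omega\subset\R^d$, $d\ge3$, be bounded, open and connected, with smooth boundary. The electrodes $E_1,\dots,E_N$, $N\ge2$, are disjoint nonempty open subsets of $\partial\Omega$ with constant contact admittances $\zeta_l>0$. Put
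\[
\mu=\sum_l\zeta_l\,dS|_{E_l},\qquad a_l=\mu(E_l),\qquad \bar a=\max_l a_l .
\]
A voltage pattern $f\in\R^N$ is identified with the function equal to $f_l$ on $E_l$. A conductivity $\sigma$ is a bounded, uniformly positive definite, symmetric matrix field. The potential $u^f\in H^1(\Omega)$ is defined by
\[
\mathcal B_\sigma(u^f,v):=\int_\Omega\sigma\nabla u^f\cdot\nabla v+\int u^fv\,d\mu=\int fv\,d\mu\qquad(v\in H^1(\Omega)).
\]
Thus $\nu\cdot\sigma\nabla u^f=\zeta_l(f_l-u^f)$ on $E_l$, where $\nu$ is the outer normal. The electrode currents are $(\Lambda(\sigma)f)_l=\int_{E_l}(f_l-u^f)\,d\mu$. Fix $s>d/2+1$ and define
\[
\Fo(x)=\Lambda(e^x),\qquad x\in\XX=H^s(\Omega;\mathbb V).
\]
Here $\mathbb V=\R I$ in the isotropic case, and $\mathbb V$ is the space of symmetric $d\times d$ matrices in the anisotropic case. Symmetric matrices are ordered as quadratic forms, and $|\cdot|$ is the spectral norm.

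For a Borel set $A\subset\Om$ we define a matrix $\Lambda_A(\sigma)\in\YY$ by
\begin{equation}\label{eq:energy}
f^T\Lambda_A(\sigma)f=\inf_{u\in H^1(\Omega)}\ \int_{A\cap\Omega}\sigma\nabla u\cdot\nabla u+\int_{A\cap\partial\Omega}(u-f)^2\,d\mu .
\end{equation}
Then $\Lambda_{\Om}=\Lambda$. By truncation one may assume $|u|\le\max_l|f_l|$ in \eqref{eq:energy}. For $b\in[0,\infty)^N$ put $\Sigma(b)=\diag b-bb^T/\sum_lb_l$, with $\Sigma(0)=0$. This is the response of a perfect conductor attached to the electrodes with admittances $b_l$. Finally let $b^A=(\mu(A\cap E_l))_l$.

\begin{lemma}[Basic estimates]\label{lem:basic}
\leavevmode
\begin{enumerate}
\item $\Lambda_A(\sigma)$ is nondecreasing in $A$ and $\sigma$, concave in $\sigma$, and superadditive over disjoint sets. Moreover $0\le\Lambda_A(\sigma)\le\Sigma(b^A)\le\bar aI$, and $\Lambda_A(t\sigma)\le t\Lambda_A(\sigma)$ for $t\ge1$.
\item Let $w$ be a scalar function with $\log w\in L^\infty(\Omega)$. On the ball $\|x\|_\infty\le R$, the Lipschitz constant of $x\mapsto\Lambda_A(we^x)$ and the first two derivatives of $x\mapsto\Lambda(we^x)$, with respect to $\|\cdot\|_\infty$, are bounded independently of $w$ and $A$.
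\item $\Fo$ is real analytic.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:energy}; the bound $\Sigma(b^A)$ comes from constant $u$. On the ball we have $e^{x'}\le(1+C_R\|x-x'\|_\infty)e^x$, so (a) gives the Lipschitz bound. With $\ell_f(v)=\int fv\,d\mu$ we can write
\[
f^T\Lambda(\sigma)f=\int f^2d\mu-\langle\ell_f,\mathcal B_\sigma^{-1}\ell_f\rangle ,
\]
which proves (c). Now give $H^1(\Omega)$ the norm $\mathcal B_\sigma(u,u)^{1/2}$ with $\sigma=we^x$. Then $\|\ell_f\|^2\le\bar a|f|^2$, and the first two derivatives of $x\mapsto\mathcal B_{we^x}$ at $x$ have bounds depending only on $R$. Differentiating the inverse twice completes (b).
\end{proof}

By (b), pointwise convergence of such maps is uniform on compact sets of $x$. We use this below without further comment.

\subsection{Surjectivity of the derivative}
We call the electrodes \emph{flat} if they are connected, have smooth boundaries and disjoint closures, and $\partial\Omega$ coincides with a hyperplane near each $\overline E_l$.

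We use unique continuation for second order elliptic equations with real Lipschitz principal part and bounded lower order coefficients \cite[Section 17.2]{Hor}. A solution on a connected domain is zero if it vanishes on a nonempty open subset. By extension with zero, the same holds if its Cauchy data vanish on an open piece of a smooth boundary.

\begin{proposition}\label{prop:reg}
We have $\DD=\XX$ in the anisotropic case, and in the isotropic case with flat electrodes.
\end{proposition}

\begin{proof}
Let $\sigma=e^x$ and $u=(u^{e_1},\dots,u^{e_N})$. Then $u$ is bounded. Since $\sigma$ has H\"older continuous derivatives, $u$ is $C^2$ on $\Omega\cup\bigcup_lE_l$. We have
\[
(\Fo'(x)h)_{kl}=\int_\Omega(D\exp(x)h)\nabla u_k\cdot\nabla u_l .
\]
Every functional on $\YY$ has the form $y\mapsto\sum c_{kl}y_{kl}$ with a symmetric $c$ whose diagonal is zero. Suppose it annihilates the range of $\Fo'(x)$. We must show $c=0$. Write $c(p,q)=p^Tcq$ and $g=\sum c_{kl}\nabla u_k\nabla u_l^T$. We claim that
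\begin{equation}\label{eq:claim}
\operatorname{tr}(\sigma g)=0\ \text{ in }\Omega,\qquad c(u-e_l,u-e_l)=0\ \text{ on each }E_l .
\end{equation}
In the anisotropic case $D\exp(x)$ is pointwise invertible, so $g=0$. Then \eqref{eq:claim} follows from $(\sigma\nu)^Tg\,\sigma\nu=\zeta_l^2\,c(u-e_l,u-e_l)$ on $E_l$. In the isotropic case we get $\operatorname{tr}g=0$, and the second identity is proved in Appendix~\ref{app}.

Put $w=c(u,u)\in H^1(\Omega)$. By \eqref{eq:claim}, $w=2c(e_l,u)$ on $E_l$. Let $\varphi$ be smooth and test the equation for $u_k$ with $\varphi\sum_lc_{kl}u_l$. Using \eqref{eq:claim} we obtain
\[
\int_\Omega\sigma\nabla w\cdot\nabla\varphi=2\sum_l\int_{E_l}c(e_l-u,u)\,\varphi\,d\mu=-\int w\varphi\,d\mu .
\]
So $\mathcal B_\sigma(w,\cdot)=0$ and $w=0$. Now $c(e_l,u)$ is the potential $u^f$ for $f=ce_l$. It vanishes on $E_l$, and $f_l=0$, so its conormal derivative vanishes there too. Unique continuation gives $u^f=0$, and hence $f=0$. As $l$ was arbitrary, $c=0$.
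\end{proof}

\subsection{Complete positivity}
The cone $\CP$ is closed and convex, and it has interior points in the space of symmetric matrices \cite{BS}.

\begin{proposition}\label{prop:cp}
In both cases, $\Fo(\XX)\subset\CC$.
\end{proposition}

\begin{proof}
For $t\ge1$ let $u^t_l\in H^1(\Omega)$ solve
\[
\int_\Omega\sigma\nabla u_l^t\cdot\nabla v+t\int u_l^tv\,d\mu=\int_{E_l}v\,d\mu\qquad(v\in H^1(\Omega)).
\]
Testing with the negative part gives $u_l^t\ge0$, and uniqueness gives $\sum_lu_l^t=1/t$. Put $W_{kl}(t)=\int_{E_k}u_l^t\,d\mu$. Then $W(1)=\diag a-\Lambda(\sigma)$, and $W(t)\to0$ as $t\to\infty$. Differentiating the equation in $t$ and testing with $u^t_k$ gives $W_{kl}'(t)=-\int u_k^tu_l^t\,d\mu$. Therefore
\[
\diag a-\Lambda(\sigma)=\int_1^\infty\!\!\int u^t(u^t)^T\,d\mu\,dt\in\CP .
\]
By Proposition~\ref{prop:reg} the anisotropic range is open in $\YY$. So it lies in the interior of the convex set $\{y\in\YY\mid\diag a-y\in\CP\}$. This interior equals $\CC$ provided $\CC\ne\emptyset$. To find a point of $\CC$, scale an interior point of $\CP$ so that its row sums are at most $a_l$, and add a nonnegative diagonal matrix to make them equal to $a_l$. Finally, the isotropic range is contained in the anisotropic one.
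\end{proof}

\section{Range and solution sets}
This section covers the isotropic and the anisotropic case, with arbitrary electrodes. We use two elementary facts about mappings $g$ defined on balls of a finite dimensional normed space.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item If $g$ is $C^2$ on $|v|\le2\varrho$, then on $|v|\le\varrho$ we have $\|Dg\|\le2t^{-1}\sup|g|+t\sup\|D^2g\|$ for $0<t\le\varrho$. This is Taylor's formula.
\item Let $g(z,v)\in\YY$ be continuous, with $|g(z,0)|\le\varrho/2$ and $\|\partial_vg-\id\|\le1/2$ for $v\in\YY$, $|v|\le\varrho$. Then $g(z,\cdot)$ has exactly one zero in this ball, and the zero is continuous in $z$. This is the contraction principle for $v\mapsto v-g(z,v)$.
\end{enumerate}

\subsection{Mixing a conductivity with a circuit}
Fix $y\in\CC$. We first write $y$ as the response of an ideal circuit. The matrices $L_{kl}=(e_k-e_l)(e_k-e_l)^T$, $k<l$, form a basis of $\YY$, and $v=-\sum_{k<l}v_{kl}L_{kl}$ for $v\in\YY$. Since $\diag a-y$ is an interior point of $\CP$, there are $\gamma>0$ and finitely many nonzero $p_j\in[0,\infty)^N$ with
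\begin{equation}\label{eq:decomp}
\diag a-y-(N-1)\gamma I+\frac\gamma4\sum_{k<l}L_{kl}=\sum_jp_jp_j^T .
\end{equation}
The circuit has two kinds of elements $j$, each with a contact vector $b_j$ and a response $y_j$:
\begin{itemize}
\item a \emph{short} for each $p_j$, with $b_j=(\sum_lp_{j,l})\,p_j$ and $y_j=\Sigma(b_j)=\diag b_j-p_jp_j^T$;
\item a \emph{resistor} $j=kl$ for each $k<l$, with $b_j=\gamma(e_k+e_l)$ and $y_j=\frac12\Sigma(b_j)=\frac\gamma4L_{kl}$.
\end{itemize}
From now on $j$ runs over all elements. By \eqref{eq:decomp} and its row sums,
\[
\sum_jb_j=a,\qquad\sum_jy_j=y .
\]
In particular $0\le y\le\bar aI$, so $|\Fo(x)-y|\le\bar a$ for all $x$. Fix $\eta\le1/2$ such that $1/\eta$ is a positive integer and $\eta\bar a\le\gamma/64$.

\begin{proposition}[Mixing]\label{prop:mix}
Let $K\subset\XX$ be compact and $\eps>0$. There are mappings
\[
\To_\theta x=\chi_\theta x+\phi_\theta I\quad(0\le\theta\le1-\eta),\qquad\To_0=\id,
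\]
with $\chi_\theta,\phi_\theta\in C^\infty(\Om)$ continuous in $\theta$ and $0\le\chi_\theta\le1$, and there is a continuous $\Ho\colon K\to S_y$, such that for all $x\in K$:
\begin{enumerate}
\item $|\Fo(\To_\theta x)-(1-\theta)\Fo(x)-\theta y|\le\eps$ for all $\theta$;
\item if $\Fo(\To_{1-\eta}x)=y$, then $\Ho(x)=\To_{1-\eta}x$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume $\eps\le\gamma/64$. Let $n$ be a large multiple of $1/\eta$ and $n'=(1-\eta)n$. We insert $n'$ copies of the circuit, each scaled by $1/n$, one after the other. After $n$ we choose a mesh size $h$, a wire radius $r$ and an insulation strength $\lambda$, in this order. We write $M\approx M'$ if $|M-M'|\le C/n$ for all $x\in K$, where $C$ depends only on $a$, $\eta$ and the circuit.

\medskip\noindent\emph{Step 1: contacts.}
Let $0<h<\eta$. By Vitali's theorem, each $E_l$ contains finitely many disjoint small closed geodesic balls of diameter less than $h$ that fill a fraction $\kappa_l>1-h$ of its measure. In each such ball $Q$ choose, for every $1\le i\le n'$ and every $j$ with $b_{j,l}>0$, a closed concentric annulus of $\mu$-measure $\mu(Q)b_{j,l}/(n\kappa_la_l)$. These measures sum to $\mu(Q)(1-\eta)/\kappa_l<\mu(Q)$, so the annuli can be taken disjoint. Let $\Gamma_{ij}$ be the union of the annuli with label $(i,j)$, and let $\Gamma^i=\bigcup_{i'\le i,\,j}\Gamma_{i'j}$. Then $\mu(\Gamma_{ij}\cap E_l)=b_{j,l}/n$.

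As $h\to0$, the indicator of $\Gamma^i$ tends to $i/n$ weak$^*$ in $L^\infty(\mu)$. The trace map $H^1(\Omega)\to L^2(\mu)$ is compact. Hence the quadratic, linear and constant parts of $u\mapsto\int_{\partial\Omega\setminus\Gamma^i}(u-f)^2d\mu$ converge in norm to those of $(1-i/n)\int(u-f)^2d\mu$. Since $(1-i/n)\mathcal B_{e^x}$ is coercive, the minima converge too. We fix $h$ such that
\begin{equation}\label{eq:s1}
\Lambda_{\Om\setminus\Gamma^i}\big((1-\tfrac in)e^x\big)\approx(1-\tfrac in)\Fo(x)\qquad(i\le n').
\end{equation}

\medskip\noindent\emph{Step 2: wires.}
Join the components of each $\Gamma_{ij}$ by finitely many smooth arcs that lie in $\Omega$ except for their end points. Since $\Omega$ is connected and $d\ge3$, all arcs can be taken pairwise disjoint. This gives disjoint compact connected sets $Z_{ij}$ with $Z_{ij}\cap\partial\Omega=\Gamma_{ij}$. Define the following subsets of $\Om$:
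\[
V_{ij}=\{\dist(\cdot,Z_{ij})\le r\},\qquad O_{ij}=\{\dist(\cdot,Z_{ij})<2r\},\qquad B_i=\Om\setminus\bigcup_{i'\le i,\,j}O_{i'j}.
\]
For small $r$ the $O_{ij}$ are disjoint, and $V_{ij}$ meets $E_l$ only if $b_{j,l}>0$. As $r\to0$ we have $b^{V_{ij}}\to b_j/n$. We claim that also
\[
\Lambda_{B_i}(\sigma)\to\Lambda_{\Om\setminus\Gamma^i}(\sigma).
\]
Monotonicity gives the upper bound. For the lower bound fix $f$, let $u_r$ be truncated almost minimizers for $B_i$, and put $Z=\bigcup_{i'\le i,\,j}Z_{i'j}$. A subsequence converges weak$^*$ in $L^\infty(\Omega)$ to some $u$. If $\varphi\in C^\infty(\Om)$ vanishes near $Z$, then $\varphi u_r$ is bounded in $H^1(\Omega)$ for small $r$. So it converges weakly to $\varphi u$, and the traces converge in $L^2(\mu)$. By lower semicontinuity, the energy of $u$ on $\Om\setminus Z$ is at most $\lim_{r\to0}f^T\Lambda_{B_i}(\sigma)f$. The set $Z\cap\Omega$ consists of finitely many arcs, and almost every line parallel to a coordinate axis misses it. Thus $u\in H^1(\Omega)$, which proves the claim.

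In view of \eqref{eq:s1} we can fix $r$ such that
\begin{equation}\label{eq:s2}
\Lambda_{B_i}\big((1-\tfrac in)e^x\big)\approx(1-\tfrac in)\Fo(x),\qquad
\big|\Sigma(b^{V_{ij}})-\tfrac1n\Sigma(b_j)\big|\le n^{-2}.
\end{equation}

\medskip\noindent\emph{Step 3: calibration.}
Put $M_{ij}(\tau)=\Lambda_{V_{ij}}(e^\tau I)$. This is continuous, and it is nondecreasing and concave as a function of $e^\tau$. We claim that
\begin{equation}\label{eq:s3}
M_{ij}(-\infty)=0,\qquad \tfrac1n\Sigma(b_j)\le M_{ij}(+\infty)\le\Sigma(b^{V_{ij}}).
\end{equation}
The first limit holds because traces are dense in $L^2(\mu)$, and the upper bound is Lemma~\ref{lem:basic}(a). For the lower bound, let $G$ be the component of $\{\dist(\cdot,Z_{ij})<r\}\subset\Om$ that contains $Z_{ij}$. It is a connected manifold with boundary, so $G\cap\Omega$ is connected. Truncated almost minimizers satisfy $\nabla u_\tau\to0$ in $L^2(G\cap\Omega)$ as $\tau\to\infty$. Take $\varphi\in C^\infty(\Om)$ supported in $G$ and equal to $1$ on $\Gamma_{ij}$. Along a subsequence, $\varphi u_\tau$ converges weakly in $H^1(\Omega)$ to $t\varphi$ for a constant $t$. Hence
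\[
f^TM_{ij}(+\infty)f\ge\int_{\Gamma_{ij}}(t-f)^2d\mu\ge\tfrac1nf^T\Sigma(b_j)f .
\]

For a short, \eqref{eq:s2} and \eqref{eq:s3} allow us to fix $\tau_{ij}$ with $|M_{ij}(\tau_{ij})-y_j/n|\le2n^{-2}$. For a resistor $j=kl$, the set $V_{ij}$ meets only the electrodes $E_k$ and $E_l$. So $M_{ij}(\tau)=g_{ij}(\tau)L_{kl}$ with a scalar function $g_{ij}$ that rises from $0$ to at least $\gamma/(2n)$. We fix $\tau_{ij}$ with $g_{ij}(\tau_{ij})=\gamma/(4n)$, that is, $M_{ij}(\tau_{ij})=y_j/n$.

\medskip\noindent\emph{Step 4: insulation.}
Choose $\psi_{ij}\in C^\infty(\Om)$ positive on $O_{ij}\setminus V_{ij}$ and zero elsewhere. Put $\psi^i=\sum_{i'\le i,\,j}\psi_{i'j}$. We claim that for every $\sigma$
\begin{equation}\label{eq:s4}
\lim_{\lambda\to\infty}\Lambda(e^{-\lambda\psi^i}\sigma)=\Lambda_{B_i}(\sigma)+\sum_{i'\le i,\,j}\Lambda_{V_{i'j}}(\sigma).
\end{equation}
Denote the sets on the right by $A_1,A_2,\dots$. They are disjoint and compact, and their union is the zero set of $\psi^i$. Superadditivity gives the lower bound.

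For the upper bound take almost minimizers $u_k$ for $A_k$, and take $u_*\in H^1(\Omega)$ with trace close to $f$ in $L^2(\mu)$. Let $\varphi_k$ be smooth cutoffs with disjoint supports that equal $1$ near $A_k$. Test with $u=\sum\varphi_ku_k+(1-\sum\varphi_k)u_*$. As $\lambda\to\infty$, the volume term tends to $\sum_k\int_{A_k\cap\Omega}\sigma\nabla u_k\cdot\nabla u_k$. As the supports then shrink to the sets $A_k$, the boundary term tends to
\[
\sum_k\int_{A_k\cap\partial\Omega}(u_k-f)^2d\mu+\int_{\partial\Omega\setminus\bigcup A_k}(u_*-f)^2d\mu .
\]
Both limits hold by dominated convergence. The last integral is arbitrarily small, so \eqref{eq:s4} follows.

\medskip\noindent\emph{Step 5: the path.}
Choose smooth $\chi_{ij}\colon\Om\to[0,1]$ equal to $1$ on $V_{ij}$ and to $0$ outside $O_{ij}$. For $0\le i\le n'$ put
\[
\mathbf A_ix=\Big(1-\sum_{i'\le i,\,j}\chi_{i'j}\Big)\big(x+\log(1-\tfrac in)I\big)+\sum_{i'\le i,\,j}\tau_{i'j}\chi_{i'j}I .
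\]
Define $\To_0=\id$ and, for $1\le i\le n'$,
\[
\To_{(i-1/2)/n}\,x=\mathbf A_{i-1}x-\lambda\psi^iI,\qquad\To_{i/n}\,x=\mathbf A_ix-\lambda\psi^iI .
\]
Interpolate linearly in $\theta$. Thus the $i$th copy is first insulated and then filled. The mappings $\To_\theta$ have the required form.

Let $(i-\frac12)/n\le\theta\le i/n$. Then $\exp(\To_\theta x)=e^{-\lambda\psi^i}\sigma$, where $\log\sigma$ is a convex combination of $\mathbf A_{i-1}x$ and $\mathbf A_ix$. These combinations form a compact set independent of $\lambda$, so \eqref{eq:s4} holds uniformly. Its right-hand side has three parts.
\begin{itemize}
\item On $B_i$ we have $\sigma=t(1-i/n)e^x$ with a constant $1\le t\le1+1/(\eta n)$. By \eqref{eq:s2} and Lemma~\ref{lem:basic}(a), $\Lambda_{B_i}(\sigma)\approx(1-\theta)\Fo(x)$.
\item On $V_{i'j}$ with $i'<i$ we have $\sigma=e^{\tau_{i'j}}I$. By Step 3, these terms sum to a matrix $\approx\frac{i-1}ny\approx\theta y$.
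\item The terms with $i'=i$ sum to a matrix between $0$ and $\sum_j\Sigma(b^{V_{ij}})\approx0$.
\end{itemize}
So $\Fo(\To_\theta x)\approx(1-\theta)\Fo(x)+\theta y$ on these intervals for all large $\lambda$. For $(i-1)/n\le\theta\le(i-\frac12)/n$, the conductivity is nonincreasing in $\theta$. Hence $\Fo(\To_\theta x)$ lies between its values at the two end points, where the estimate is already known. The estimate therefore holds for all $\theta$. This proves (a), if $n$ was chosen with $C/n\le\eps$.

\medskip\noindent\emph{Step 6: exact fit by the resistors.}
For $t=(t_{kl})_{k<l}$ put
\[
X_\lambda(x,t)=\To_{1-\eta}x+\sum_{k<l}t_{kl}\sum_{i\le n'}\chi_{i,kl}\,I,\qquad
G_{kl}(\tau)=\sum_{i\le n'}g_{i,kl}(\tau_{i,kl}+\tau).
\]
By \eqref{eq:s4}, as $\lambda\to\infty$,
\begin{equation}\label{eq:s6}
\Fo(X_\lambda(x,t))-\Fo(X_\lambda(x,0))\to\sum_{k<l}\big(G_{kl}(t_{kl})-G_{kl}(0)\big)L_{kl}
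\end{equation}
uniformly for $x\in K$ and bounded $t$. By Lemma~\ref{lem:basic}(b), the second derivatives in $t$ are bounded there independently of $\lambda$. Applying (F1) to differences shows that $G_{kl}$ is $C^1$ and that the first derivatives in \eqref{eq:s6} also converge uniformly.

The function $G_{kl}$ is nondecreasing and concave in $e^\tau$. So its derivative is positive wherever it is below its supremum. Moreover
\[
G_{kl}(-\infty)=0,\qquad G_{kl}(0)=(1-\eta)\gamma/4\ge\gamma/8,\qquad G_{kl}(+\infty)\ge2G_{kl}(0).
\]
For $v\in\YY$ with $|v|\le\gamma/16$, the equations $G_{kl}(t_{kl})=G_{kl}(0)-v_{kl}$ therefore define a $C^1$ function $t(v)$ with $t(0)=0$. At $t=t(v)$ the right-hand side of \eqref{eq:s6} equals $v$.

Put $g(x,v)=\Fo(X_\lambda(x,t(v)))-y$, and fix $\lambda$ so large that (a) holds and $\|\partial_vg-\id\|\le1/2$. By (a), $|g(x,0)|\le\eps+\eta\bar a\le\gamma/32$. So (F2) gives a unique zero $v(x)$, continuous in $x$. Put $\Ho(x)=X_\lambda(x,t(v(x)))$. This point has data $y$, and it lies in $\DD$ because $\partial_vg$ is invertible. If $\Fo(\To_{1-\eta}x)=y$, then $v(x)=0$ by uniqueness. This is (b).
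\end{proof}

\subsection{The main theorem}
\begin{theorem}[Global structure of EIT]\label{thm:main}
Consider the complete electrode model in dimension $d\ge3$, with isotropic or anisotropic conductivities.
\begin{enumerate}
\item $\Fo(\XX)=\Fo(\DD)=\{y\in\YY\mid\diag a-y\in\operatorname{int}\CP\}$.
\item For every $y$ in this set, $S_y$ is a contractible manifold.
\item $\DD$ is open and dense. It equals $\XX$ in the anisotropic case, and in the isotropic case with flat electrodes.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:mix} with $K=\{0\}$ shows that $S_y\ne\emptyset$ for every $y\in\CC$. Together with Proposition~\ref{prop:cp} this proves (a). In particular the analytic function $\omega$ is not identically zero, so $\DD$ is dense. The rest of (c) is Proposition~\ref{prop:reg}.

For (b), by Theorem~\ref{thm:univ} it suffices to contract every compact $Z\subset S_y$ to a point within $S_y$. For $x\in Z$ and $v\in\YY$ put $x_v=x+\Fo'(x)^+v$. Choose $\varrho>0$ such that $\|\partial_v\Fo(x_v)-\id\|\le1/4$ for $x\in Z$ and $|v|\le\varrho$. Let $K$ be the closed convex hull of $\{x_v\mid x\in Z,\ |v|\le2\varrho\}$, which is compact. Apply Proposition~\ref{prop:mix} and put
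\[
g(\theta,x,v)=\frac{\Fo(\To_\theta x_v)-y}{1-\theta}.
\]
Then $|g(\theta,x,v)-(\Fo(x_v)-y)|\le\eps/\eta$ for $|v|\le2\varrho$. We have $\exp(\To_\theta x_v)=e^{\phi_\theta}\exp(\chi_\theta x_v)$ with $0\le\chi_\theta\le1$. So Lemma~\ref{lem:basic}(b) bounds $\partial_v^2g$ by a constant \emph{independent of $\eps$}, however large the contrast of $e^{\phi_\theta}$ is. Recall that $\eta$ does not depend on $\eps$ either. By (F1), for small $\eps$,
\[
|g(\theta,x,0)|\le\varrho/2,\qquad\|\partial_vg-\id\|\le1/2\quad\text{for }|v|\le\varrho .
\]
By (F2) there is a continuous zero $v(\theta,x)$, and $v(0,x)=0$. The points $\To_\theta x_{v(\theta,x)}$ have data $y$, and they lie in $\DD$ because $\partial_vg$ is invertible. They form a homotopy in $S_y$ that starts at the inclusion of $Z$. By Proposition~\ref{prop:mix}(b), it ends at the map $x\mapsto\Ho(x_{v(1-\eta,x)})$. This map factors through the convex set $K$, so it is homotopic in $S_y$ to a constant.
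\end{proof}

\subsection{Consequences}
\begin{corollary}[Data-consistent networks for EIT]
The EIT forward operator has a smooth right inverse on its whole range and a smooth generalized projection as in Theorem~\ref{thm:univ}(b). Null-space flows are universal, and the conclusions of Theorem~\ref{thm:rate} hold. Any two points of $\DD$ with the same measurements are joined by a smooth path along which the measurements are constant.
\end{corollary}

\begin{proof}
The range $\CC$ is convex and bounded, and the solution sets are contractible. So Theorems~\ref{thm:univ} and~\ref{thm:rate} apply. The path is $t\mapsto\Po(y,(1-t)\iota x+t\,\iota x')$.
\end{proof}

\begin{corollary}[Testing consistency]
Given $N$, a rational vector $a$ with positive entries and a rational $y\in\YY$, it is NP-hard to decide whether $\inf_x|\Fo(x)-y|=0$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}(a), the infimum is zero exactly when $\diag a-y\in\CP$. Deciding whether a rational symmetric matrix $W$ is completely positive is NP-hard \cite{DG}. One may assume that $W$ has nonnegative entries and no zero row. Let $a$ be its vector of row sums and put $y=\diag a-W$.
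\end{proof}

\begin{example}[A constraint that first appears with five electrodes]
Write $W=\diag a-y$. For $N\le4$, the interior of $\CP$ consists of the positive definite matrices with positive entries \cite{BS}. So these two conditions describe the range. For $N=5$, Horn's inequality $4\sum_lp_lp_{l+1}\le(\sum_lp_l)^2$ holds for all $p\ge0$, with indices modulo $5$ \cite{BS}. Every measurement therefore satisfies
\[
4\,(W_{12}+W_{23}+W_{34}+W_{45}+W_{51})<a_1+\dots+a_5 .
\]
For $a_l=1$, the circulant matrix with first row $(0.46,\,0.26,\,0.01,\,0.01,\,0.26)$ is positive definite and has positive entries and the correct row sums. It violates this inequality, so no conductivity in any body produces it.
\end{example}

\section{Conclusion}
On the set where the derivative of the forward operator is onto, data-consistent networks are universal exactly when the solution sets are contractible. We proved that this holds for the complete electrode model in three and more dimensions, and we identified its range with a section of the completely positive cone. Like an underdetermined linear problem, EIT thus has a convex range, contractible solution sets and a universal data-consistent architecture.

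The proofs use conductivities of large contrast. They give no bounds on Lipschitz constants or network sizes, and they do not describe the range under prescribed bounds on the conductivity. The planar case, in which wires cannot pass each other, is not covered. We also do not know whether $\DD=\XX$ for isotropic conductivities and curved electrodes.

\appendix
\section{Isotropic conductivities and flat electrodes}\label{app}
We prove the second identity in \eqref{eq:claim}, treating $x$ and $\sigma$ as scalar functions. Fix $E=E_l$ and coordinates in which $\Omega=\{\xi_d>0\}$ near $\overline E$. Put $v=u-e_l$, $\beta=\zeta_l/\sigma$ and $q=c(v,v)$. Then $\Delta v=-\nabla x\cdot\nabla v$, and $\partial_dv=\beta v1_E$ on the boundary near $\overline E$. The hypothesis $\operatorname{tr}g=0$ reads
\begin{equation}\label{eq:a1}
\sum_{i=1}^dc(\partial_iv,\partial_iv)=0 .
\end{equation}
We show that $q|_E$ solves an elliptic equation and has zero Cauchy data on $\partial E$.

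\medskip\noindent\emph{The equation on $E$.}
Primes denote tangential derivatives. By \eqref{eq:a1}, $\Delta q=-\nabla x\cdot\nabla q$. On $E$ we have $\partial_dq=2\beta q$ and $\sum_{i<d}c(\partial_iv,\partial_iv)=-\beta^2q$. Differentiating \eqref{eq:a1} in $\xi_d$ gives, on $E$,
\[
0=\sum_{i<d}c(\partial_iv,\partial_i(\beta v))+\beta\,c(v,\partial_d^2v)
=-\beta^3q+\tfrac12\nabla'\beta\cdot\nabla'q+\beta\big(\tfrac12\partial_d^2q-\beta^2q\big).
\]
Since $\nabla'\beta=-\beta\nabla'x$, this says $\partial_d^2q=4\beta^2q+\nabla'x\cdot\nabla'q$. Hence
\begin{equation}\label{eq:a2}
\Delta'q+2\nabla'x\cdot\nabla'q+(4\beta^2+2\beta\,\partial_dx)\,q=0\quad\text{on }E .
\end{equation}

\medskip\noindent\emph{Behavior at the edge.}
Reflect $v$ and $\sigma$ evenly in $\xi_d$. Near $\overline E$ we get $\nabla\cdot(\sigma\nabla v)=2\zeta_lv1_E\,\delta(\xi_d)$, which is the $\xi_d$-derivative of a bounded function. Interior $L^p$ estimates give $\nabla v\in L^p$ there for all $p<\infty$, so $v\in C^{0,3/4}$. Let $\mathcal S\phi(\xi)=\int_E|\xi-\xi'|^{2-d}\phi(\xi')\,dS(\xi')$. For a suitable nonzero constant multiple $\phi$ of $\beta v$ we have $\Delta(v-\mathcal S\phi)=-\nabla x\cdot\nabla v\in L^p$. Thus $v-\mathcal S\phi\in C^{1,3/4}$ near $\overline E$.

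Fix $\xi_0\in\partial E$, and let $n$ be the unit normal of $\partial E$ at $\xi_0$ that points into $E$. Put $v_0=v(\xi_0)$, $\phi_0=\phi(\xi_0)$ and
\[
w=v-\phi_0\,\mathcal S1=(v-\mathcal S\phi)+\mathcal S(\phi-\phi_0).
\]
The density $\phi-\phi_0$ is $\mathcal O(|\xi'-\xi_0|^{3/4})$. Splitting its integral at $|\xi'-\xi_0|=2|\xi-\xi_0|$ shows that $w$ is differentiable at $\xi_0$ with remainder $\mathcal O(|\xi-\xi_0|^{7/4})$, uniformly in $\xi_0$. Dominated convergence gives $\nabla w(\xi_0+te_d)\to\nabla w(\xi_0)$ as $t\downarrow0$. On the other hand,
\[
\nabla\mathcal S1(\xi_0+te_d)=C_d\log(1/t)\,n+\mathcal O(1),\qquad C_d>0 .
\]
Indeed, the derivative in $\xi_d$ is bounded, and by the divergence theorem the tangential gradient is the integral of $|\xi-\xi'|^{2-d}n(\xi')$ over $\partial E$.

Insert $\nabla v=\phi_0\nabla\mathcal S1+\nabla w$ into \eqref{eq:a1} at $\xi_0+te_d$. The terms of order $\log^2t$ give $c(v_0,v_0)=0$. The terms of order $\log t$ then give $c(v_0,\partial_nw(\xi_0))=0$. Consequently, at $\xi=\xi_0+tn$,
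\[
q(\xi)=2c\big(v_0,w(\xi)-w(\xi_0)\big)+c\big(v(\xi)-v_0,v(\xi)-v_0\big)=\mathcal O(t^{3/2}).
\]
Interior gradient estimates for \eqref{eq:a2} now give $\nabla'q=\mathcal O(\dist(\cdot,\partial E)^{1/2})$ on $E$. So the extension of $q|_E$ by zero is a $C^1$ weak solution of \eqref{eq:a2} on a connected neighborhood of $\overline E$ in the hyperplane. By unique continuation, $q=0$ on $E$. \qed

\end{document}
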